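# Sharp Thresholds for the Local Exact Identification of a Quantum Change Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source emits $n$ particles and switches, at a uniformly random position, between two known pure states of overlap $c$. We ask when the best error-free identification of that position can be approached by local operations and classical communication (LOCC), with one party per particle and any number of rounds. For every $n\ge 9$ this is possible if and only if $c\le 1/2$. In the limit of long sequences it is possible if and only if $c\le(\sqrt5-1)/2$. Online protocols were known to reach these values, and we prove that no LOCC protocol goes further. The first threshold is invisible to separable measurements, which remain optimal at least up to $c=0.52$. We also show that an online receiver with one memory qubit is optimal for all $c$ and $n$.

---

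A device that fails rarely announces when it did so. The moment has to be inferred from its output, and this is the change point problem of statistics [1]. When the output is quantum, the best inference may call for a joint measurement on everything the device has emitted. It is then important to know when such a measurement can be avoided.

The quantum change point problem was posed in Ref. [2]. Sentís, Calsamiglia and Muñoz-Tapia [3] solved its exact version, in which the answer may be inconclusive but never wrong. Their optimal success probability tends to $(1-c)/(1+c)$ for long sequences. Sentís, Martínez-Vargas and Muñoz-Tapia [4] then optimized over online protocols, which measure each particle once, in order of arrival. These attain the optimum for $c\le1/2$. They attain its limiting value for $c\le q$, where
$$q=(\sqrt5-1)/2,\qquad q+q^2=1 .$$
Protocols of this kind have since been extended to channels [5].

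Local observers can do much more than this. They can measure weakly, return to a particle many times, and choose the order as they go. This freedom matters already for $n=4$, where online protocols are suboptimal above $c=1/2$ [4]. Apply the symmetric unambiguous measurement to particle 2 first. If it is conclusive, apply it also to the particle that separates the two remaining hypotheses. If not, test whether particle 1 has changed and whether particle 3 has not. The two outer positions are identified with probability $1-c+c^2-c^3$ and the two inner ones with probability $(1-c)^2$. This is the optimum of Ref. [3] for every $c$. It is therefore natural to ask whether $1/2$ and $q$ are limits of locality, or only of measuring in order.

In this Letter we show that they are limits of locality. Product states that LOCC cannot discriminate optimally have been known since the work of Bennett *et al.* [6]. For unambiguous discrimination, gaps between LOCC and separable measurements were proved by Koashi *et al.* [7] and by Cohen [8]. Here we locate exactly where a gap opens, also as the number of parties diverges. We borrow the interpolation of measurements from Refs. [6,9], and the use of coordinates that move one party at a time from Ref. [7]. Our choice of a branch of the protocol is an instance of the separately convex functions of Refs. [10,11].

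Let $|0\rangle$ and $|\phi\rangle$ be the states before and after the change, with $0<c=\langle0|\phi\rangle<1$. The $n$ equally likely hypotheses are
$$|\Psi_k\rangle=|0\rangle^{\otimes(k-1)}|\phi\rangle^{\otimes(n-k+1)},\qquad k=1,\dots,n .$$
The last particle carries no information and will be dropped. We write $P_n$ for the optimal probability of exact identification. We write $P_n^{\rm LOCC}$ for the supremum over error-free LOCC protocols, with one party per particle and no bound on the number of rounds.

**Theorem 1.** *For $n\ge9$, one has $P_n^{\rm LOCC}=P_n$ if and only if $c\le1/2$.*

**Theorem 2.** *The limit $P_\infty^{\rm LOCC}=\lim_nP_n^{\rm LOCC}$ exists. It equals $(1-c)/(1+c)$ if and only if $c\le q$.*

Sufficiency in both theorems is the result of Ref. [4]. To prove necessity we start from the dual solution of Ref. [3]. For real weights $w_k$, let
$$|S\rangle=\sum_k(-1)^kw_k|\Psi_k\rangle ,$$
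and put $\gamma_k=\sum_{l=1}^n(-c)^{|k-l|}$. For $n\geq 9$ that solution reads $nP_n=\langle S|S\rangle$, with the following weights. If $\gamma_2>0$, then all $\gamma_k$ are positive and all $w_k=1$. If $\gamma_2\le0$, two of the weights are raised to
$$w_2=w_{n-1}=1-\frac{\gamma_2}{1+(-c)^{n-3}}\ge1 .\tag{1}$$

An LOCC protocol is a tree. Each node carries the POVM element $M=\bigotimes_jM_j$ of the outcomes obtained so far, and the root carries the identity. The $M_j$ can be taken real. We describe them by
$$\alpha_j=\langle\phi|M_j|\phi\rangle,\qquad\beta_j=\langle0|M_j|0\rangle,\qquad z_j=\langle\phi|M_j|0\rangle,$$
$$x_j=z_j/\alpha_j,\qquad y_j=z_j/\beta_j,\qquad\epsilon_j=1-x_jy_j\ge0 .$$
At the root $x_j=y_j=c$. Hypothesis $k$ reaches a node with probability $p_k=\prod_{j<k}\beta_j\prod_{j\ge k}\alpha_j$. Starting from $A=0$ at the first hypothesis and $B=0$ at the last, define
$$A_{j+1}=y_j(w_j-A_j),\qquad B_j=x_j(w_{j+1}-B_{j+1}),\tag{2}$$
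and let $g_k=w_k-A_k-B_k$. If $p_k>0$, then $A_k$ and $B_k$ are well defined and $(-1)^k\langle\Psi_k|M|S\rangle=p_kg_k$.

Let $\sigma_k$ be the efficiency of a node, that is, the probability that hypothesis $k$ is eventually identified given that it reached the node. Let $D\le M$ be the sum of the inconclusive leaves below the node, and call $\Delta=\langle S|D|S\rangle$ its *defect*. Since no errors occur,
$$\langle\Psi_k|(M-D)|\Psi_l\rangle=p_k\sigma_k\delta_{kl}.\tag{3}$$
The Cauchy–Schwarz inequality then gives
$$|g_k-w_k\sigma_k|\le\sqrt{\Delta/p_k}.\tag{4}$$
At the root,
$$\Delta=\langle S|S\rangle-\sum_kw_k^2\sigma_k.\tag{5}$$
Thus a nearly optimal protocol has a small defect, and its efficiencies can be read off from $M$.

The mechanism behind the thresholds is as follows. Along a suitable branch, $x_j$ and $y_j$ never fall much below $c$, yet at some point a hypothesis is given up. From then on the protocol has no more freedom than an online scan moving away from that hypothesis in both directions. The precise statement, proved in the Appendix, concerns a *window* of $m$ consecutive hypotheses, renumbered $1,\dots,m$.

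**Proposition.** *Fix $m$ and constants $\lambda_j,\mu_j>0$ with $\lambda_j+\mu_j<c$, for $1\le j<m$. Consider a sequence of error-free LOCC protocols, each with its own length, weights and window, and with $w_k=1$ on the window. Suppose that, at the roots, $\Delta\to0$ and the $g_k$ of the window stay above a positive constant.*

*Then there are numbers $x_j,y_j>0$ and $A_k,B_k$ obeying Eq. (2) for $1\le j<m$, and a nonempty set $Z$ of at most four consecutive indices of the window, such that*
$$\lambda_j/x_j+\mu_j/y_j\le1\qquad(1\le j<m),\tag{6}$$
$$y_j+B_{j+1}\le1\qquad(\max Z<j<m),\tag{7}$$
$$x_j+A_j\le1\qquad(1\le j<\min Z-1).\tag{8}$$
*Moreover $A_k,B_k\in[0,1]$ for $1<k<m$. If the window is the whole sequence, then $A_1=B_m=0$.*

Let us deduce Theorem 1 when $\gamma_2>0$. The case $\gamma_2\le0$ is treated in the Appendix. Suppose that $c>1/2$ and that LOCC protocols approach $P_n$. Then $\Delta\to0$ by Eq. (5), and $g_k=\gamma_k>0$ at the root. Apply the Proposition with $m=n$ and
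$$\mu_1=\lambda_2=\mu_{n-2}=\lambda_{n-1}=\tfrac12,$$
setting all the other constants to $(2c-1)/4$. Equation (6) gives
$$x_2+A_2=x_2+y_1>1,\qquad y_{n-2}+B_{n-1}=y_{n-2}+x_{n-1}>1 .$$
By Eqs. (7) and (8), $\min Z\le3$ and $\max Z\ge n-2$. Hence $Z$ has at least $n-4\ge5$ elements, a contradiction.

The threshold $1/2$ thus comes from the two ends of the sequence. The golden ratio comes from its bulk. Suppose that $c>q$ and that $P^{\rm LOCC}_\infty=(1-c)/(1+c)$. The hypotheses of the Proposition can then be met for every $m$ (see Appendix). Choose $c'\in(q,c)$ and an integer $L$ with $c'^L>q^{L-1}$. Put $m=2L+8$ and $t=q^2$. Take $(\lambda_j,\mu_j)=c'(t,1)/(1+t)$ for $j\ge L+4$, and the same pair in reverse order for $j<L+4$.

Either $\max Z\le L+6$ or $\min Z\ge L+4$. In the first case, consider the $L$ indices $j=L+7,\dots,2L+6$. For each of them,
$$c'^{\,1+t}\le x_j^ty_j\le B_j^t(1-B_{j+1})^{1-t}.$$
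The first inequality is the weighted arithmetic–geometric mean inequality applied to Eq. (6). The second follows from Eqs. (2) and (7). Now multiply over $j$ and use
$$\max_{0\le B\le1}B^t(1-B)^{1-t}=t^t(1-t)^{1-t}=q^{1+t}.$$
The result is $c'^L\le q^{L-1}$, a contradiction. In the second case, Eq. (8) gives $c'^{\,1+t}\le y_j^tx_j\le A_{j+1}^t(1-A_j)^{1-t}$ for $j=2,\dots,L+1$, with the same conclusion. This proves Theorem 2.

It remains to ask what restores optimality above the thresholds.

**Theorem 3.** *(a) For $n\ge9$ and $1/2<c\le0.52$, a fully separable measurement attains $P_n$.*

*(b) For all $n$ and $c$, the efficiencies of any error-free measurement are reproduced by an online receiver with one memory qubit. It announces a change at position $k$ upon receiving particle $k$.*

In the range of part (a), the optimal measurement can be chosen separable although LOCC cannot approach it. Hence no separable or positive-partial-transpose relaxation could prove Theorem 1. Part (b) follows the idea of coherent data gathering [12], which in general uses one memory level per hypothesis. Here two levels serve all $n$ hypotheses.

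In summary, we have determined when LOCC suffices for the optimal exact identification of a change point, for each $n\ge9$ and in the limit of long sequences. Our proof does not quantify the gap near the thresholds. For $c>q$, the protocol of Ref. [4] and Eq. (10) below give
$$\frac{(1-c^2)^2}{2-c^2}\le P_\infty^{\rm LOCC}\le(1-c^2)^2 .$$
The upper bound alone reveals a gap only for $c\gtrsim0.84$. We leave open whether the lower bound is exact, as well as the thresholds for $5\le n\le8$.

## Appendix A: LOCC trees

By a *tree* we mean a finite rooted tree whose nodes carry products of real positive semidefinite qubit operators, with three properties.

- The children of a node differ from it in the factor of a single particle, and their factors for that particle add up to the parent's.
- At the leaves, all factors have rank at most one.
- Each leaf is either inconclusive or announces some $k$. In the latter case $p_l=0$ for all $l\ne k$.

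The root need not be the identity. Equations (3) and (4) hold in every tree.

Every protocol can be reduced to a tree with the identity at the root. An unbounded protocol can be stopped after many rounds and declared inconclusive, at an arbitrarily small cost. A finite-round protocol needs only finitely many outcomes per round [13]. Restricting each $M_j$ to the span of $|0\rangle,|\phi\rangle$ and taking its real part preserves positivity, the sum rule and all $p_k$. Finally, the leaves can be refined by spectral decompositions.

Reversing the sequence and exchanging $|0\rangle$ with $|\phi\rangle$ swaps $\alpha\leftrightarrow\beta$, $x\leftrightarrow y$ and $A\leftrightarrow B$. We call this the *mirror symmetry*.

Wherever $p_j,p_{j+1}>0$, Eq. (2) yields
$$\epsilon_j(w_j-A_j)=g_j+x_jg_{j+1},\qquad\epsilon_j(w_{j+1}-B_{j+1})=g_{j+1}+y_jg_j.\tag{9}$$

**Lemma 1.** *At a node with $p_k>0$, and with $z_j>0$ for the particles involved,*
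$$\sigma_k\le\epsilon_{k-1}\epsilon_k,\tag{10}$$
$$\sigma_k+(1-\epsilon_k)\sigma_{k+1}\le\epsilon_k\,[1-(1-\epsilon_{k-1})(1-\epsilon_{k+1})].\tag{11}$$

*Proof.* A leaf that announces $k$ and has $p_k>0$ satisfies $M_{k-1}|\phi\rangle=0$ and $M_k|0\rangle=0$, because $p_{k\pm1}=0$.

Obtain $|T\rangle$ from $|\Psi_k\rangle$ by replacing particles $k-1$ and $k$ with
$$(|0\rangle-x_{k-1}|\phi\rangle)\otimes(|\phi\rangle-y_k|0\rangle),$$
using the parameters of the given node. At each leaf announcing $k$ with $p_k>0$ we have $\langle T|M|T\rangle=p_k$. At the node we have $\langle T|M|T\rangle=p_k\epsilon_{k-1}\epsilon_k$. Summing over leaves gives Eq. (10).

For Eq. (11), keep $|\phi\rangle-y_k|0\rangle$ on particle $k$, and put $|0\phi\rangle-x_{k-1}y_{k+1}|\phi0\rangle$ on the pair $(k-1,k+1)$. Leaves announcing $k$ contribute at least their $p_k$. Leaves announcing $k+1$ contribute at least $y_k^2$ times their $p_{k+1}$. At the node, $y_k^2p_{k+1}=(1-\epsilon_k)p_k$, and $\langle T|M|T\rangle/p_k$ is the right-hand side of Eq. (11). ∎

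A function on nodes is *additive* if its value at a parent is the sum of its values at the children. The defect is additive.

**Lemma 2.** *For each particle let $h_j$ be a linear function of $M_j$ that is positive at the root, and put $W=\prod_jh_j$. Let $\Lambda\ge0$ be additive. Then there is a branch from the root to a leaf on which all $h_j$ stay positive and $\Lambda/W$ never increases.*

*Proof.* Only one $h_j$ changes at each step. The children on which it stays positive have total $W$ at least that of the parent, and total $\Lambda$ at most that of the parent. One of them therefore has a ratio no larger than the parent's. ∎

Given a window and constants $\lambda_j,\mu_j>0$, our *standard choice* is
$$h_j=z_j-\lambda_j\alpha_j-\mu_j\beta_j\qquad(1\le j<m),$$
with $h_j=\beta_j$ for $j<1$ and $h_j=\alpha_j$ for $j\ge m$. Where these are all positive, Eq. (6) holds, so $\lambda_j<x_j<1/\mu_j$ and $\mu_j<y_j<1/\lambda_j$. Consequently
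$$0<W\le Cp_k\qquad(1\le k\le m),\tag{12}$$
where $C$ depends only on the constants.

## Appendix B: Proofs of the thresholds

Consider a sequence of trees with windows of fixed size $m$ and fixed positive weights on the window. We call it *sharp* if the following hold at the roots, for all indices of the window:

- $p_k>0$ and $\Delta/p_k\to0$;
- $x_j$ and $y_j$ converge to positive limits;
- $A_k$ and $B_k$ converge.

Bars denote these limits. By Eq. (4), $\bar g_k=w_k\bar\sigma_k\ge0$. Let $Z=\{k:\bar g_k=0\}$ be the set of hypotheses of the window that have been given up. Lemmas 3–5 refer to a sharp sequence.

We first show that giving up a hypothesis freezes the variables $x_j$ to its right.

**Lemma 3.** *Let $i\in Z$ and $i+2\le l\le m$, with no element of $Z$ strictly between $i$ and $l$. Put $V=(x_i,\dots,x_{l-1},B_l)$ and fix a sufficiently small $\tau>0$. Call a node deviant if $p_i>0$ and $\|V-\bar V\|>\tau$. Then there is an additive $\Xi\ge0$ such that $\Xi=p_i$ at every deviant node and $\Xi/p_i\to0$ at the roots.*

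*Proof.* Descend the tree at random, choosing each child with probability proportional to $p_i$. At most one $x_j$ changes per step. For $j\ge i$ it is a martingale, because $\alpha_jx_j=z_j$ obeys the sum rule. Since $B_i$ and $B_l$ are affine in each $x_j$, they are martingales too.

We claim that the total variance of $B_i$ tends to zero. With the root values of $A_i$ and $B_i$, let $|e\rangle=(-1)^i|\Psi_i\rangle$ and
$$|\ell\rangle=A_i|e\rangle+\sum_{k<i}(-1)^kw_k|\Psi_k\rangle,\qquad|r\rangle=B_i|e\rangle+\sum_{k>i}(-1)^kw_k|\Psi_k\rangle .$$
Then $|\ell\rangle+|r\rangle=|S\rangle-g_i|e\rangle$. At the root, the product form of $M$ gives $\langle\ell|M|r\rangle=0$. Equation (3) then gives $\langle\ell|D|r\rangle=-p_i\sigma_iA_iB_i$, so
$$\langle r|D|r\rangle\le2\Delta+2p_ig_i^2+2p_i\sigma_i|A_iB_i|=o(p_i).$$
Let primes denote values at a leaf with $p_i'>0$. There $\langle e|M'|r\rangle=p_i'(B_i-B_i')$, and hence $p_i'(B_i'-B_i)^2\le\langle r|M'|r\rangle$. Such a leaf is either inconclusive or announces $i$, and in the latter case $B_i'=0$. Therefore
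$$\mathbb E(B_i'-B_i)^2\le\langle r|D|r\rangle/p_i+\sigma_iB_i^2\to0 .$$

Now regard $B_i$ as a function of $V$. Up to sign, its partial derivatives are
$$x_i\cdots x_{j-1}(w_{j+1}-B_{j+1})\quad(i\le j<l)\qquad\text{and}\qquad x_i\cdots x_{l-1}.$$
At $\bar V$ they are nonzero by Eq. (9), since $\bar g_j$ and $\bar g_{j+1}$ do not both vanish. For small $\tau$ they exceed some $\kappa>0$ in modulus throughout the $\tau$-ball.

Each step changes at most one coordinate of $V$, and $B_i$ is affine in it. A step that starts in the ball therefore has $|\delta B_i|\ge\kappa\|\delta V\|$. Stop the descent at the first deviant node, if there is one. Since martingale increments are orthogonal,
$$\mathbb E\|V_{\rm stop}-V_{\rm root}\|^2\le\kappa^{-2}\,\mathbb E(B_i'-B_i)^2\to0 .$$
Hence the probability of meeting a deviant node tends to zero. Define $\Xi$ at a node as the sum of $p_i$ over those leaves below it whose full branch contains a deviant node. ∎

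**Lemma 4.** *The set $Z$ consists of consecutive indices.*

*Proof.* Otherwise there are $i,l\in Z$ with $l\ge i+2$ and no element of $Z$ between them. Lemma 3 provides $\Xi$, which controls $x_i$. Its mirror image, applied at $l$, provides $\Xi'$, which controls $y_i$.

Apply Lemma 2 with $\Lambda=\Xi+\Xi'$ and the standard choice of $h_j$. Take the constants so small that eventually $h_j\ge z_j/2$ at the roots, for $1\le j<m$. Then $\Lambda/W\to0$ at the roots. By Eq. (12), eventually $\Xi<p_i$ and $\Xi'<p_l$ along the whole branch.

At its leaf, $x_i$ and $y_i$ are thus within $\tau$ of $\bar x_i$ and $\bar y_i$. The leaf has rank one, so $x_iy_i=1$ there. Letting $\tau\to0$ gives $\bar\epsilon_i=0$. This contradicts Eq. (9), because $\bar g_{i+1}>0$. ∎

**Lemma 5.** *Suppose that $w_k=1$ on the window and that $Z$ is nonempty. Then $\bar y_k+\bar B_{k+1}\le1$ for $\max Z<k<m$.*

*Proof.* Let $i=\max Z$ and suppose that the inequality fails at $k$. We will find a node where particle $k-1$ has essentially been found in $|0\rangle$ and where $g_{k+1}$ is negative.

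Choose $u>0$ with $1-\bar B_{k+1}<u<\bar y_k$. Since $\bar\epsilon_{k-1}>0$ by Eq. (9), we can also choose $v$ with $\bar x_{k-1}^2<v<\bar x_{k-1}/\bar y_{k-1}$. Take $\Xi$ from Lemma 3 with $l=m$. Apply Lemma 2 with $\Lambda=\Delta+\Xi$ and
$$h_{k-1}=\beta_{k-1}-v\alpha_{k-1},\qquad h_k=z_k-u\beta_k .$$
For the other particles take $h_j=\beta_j$ if $j<i$ and $h_j=\alpha_j$ if $j\ge i$. At the roots $W/p_i$ has a positive limit. Hence $\Lambda\le\eta W$ on the branch, for some positive $\eta\to0$.

On the branch, $y_k>u$ and $0<x_k<1/u$. Put $\rho=\alpha_{k-1}/\beta_{k-1}$, so that $u\rho W\le p_i$. A node with $\rho>\eta/u$ then has $\Delta+\Xi<p_i$. Such a node is not deviant, and it has $|g_i|\le2$ by Eq. (4).

Eventually the root has $\rho>\eta/u$. The leaf does not. Otherwise its rank-one factor would give $x_{k-1}^2=1/\rho>v$, making it deviant for small $\tau$. Let $\nu'$ be the first node with $\rho\le\eta/u$, and let $\nu$ be its parent. They differ only in particle $k-1$.

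At $\nu$ the vector $V$ is within $\tau$ of $\bar V$. So $A_i=1-B_i-g_i$ is bounded, and so are the numbers $0<y_j\le1/x_j$ for $i\le j<m$. By Eq. (2), $A_{k-1}$ is bounded.

The step to $\nu'$ leaves $A_{k-1}$, $y_k$ and $B_{k+1}$ unchanged. At $\nu'$ we have $y_{k-1}^2\le\rho\to0$, and hence $A_k\to0$. Therefore
$$g_{k+1}=1-y_k(1-A_k)-B_{k+1}\le1-u-\bar B_{k+1}+O(\tau)+o(1).$$
For small $\tau$ this stays below a negative constant.

On the other hand, $\beta_j/\alpha_j\ge x_j^2$ and $\beta_k/h_k\ge1/y_k\ge x_k$. So at $\nu'$,
$$\frac{p_{k+1}}W=\frac{\beta_{k-1}}{h_{k-1}}\,\frac{\beta_k}{h_k}\prod_{j=i}^{k-2}\frac{\beta_j}{\alpha_j}\ \ge\ x_k\prod_{j=i}^{k-2}x_j^2,$$
which is bounded away from zero. Thus $\Delta/p_{k+1}\to0$ at $\nu'$, and Eq. (4) gives $g_{k+1}\ge-o(1)$. This is a contradiction. ∎

*Proof of the Proposition.* Apply Lemma 2 with $\Lambda=\Delta$ and the standard choice of $h_j$. At the roots $W=\prod_{j=1}^{m-1}(c-\lambda_j-\mu_j)$ is a positive constant. So $\Delta\le\eta W/C\le\eta p_k$ on the branch, for some positive $\eta\to0$.

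Put $\delta=\eta^{1/4}$. Eventually $\min_kg_k>\delta$ at the root, the minimum being over the window. The leaf has $p_k>0$ throughout the window, so it is inconclusive, and Eq. (4) gives $g_k\le\sqrt\eta<\delta$ there. Let $\nu'$ be the first node with $\min_kg_k\le\delta$, and let $\nu$ be its parent.

We now interpolate between them. In the subtree rooted at $\nu$, multiply the factor of the particle measured at $\nu$ by $\theta\in[0,1]$ throughout the subtrees of all children other than $\nu'$. This produces a tree with root $\theta M(\nu)+(1-\theta)M(\nu')$. At this root $h_j$, $W$ and $\Delta$ are affine in $\theta$, so Eq. (6) and the bound $\Delta\le\eta p_k$ persist. By continuity we can choose $\theta$ with $\min_kg_k=\delta$.

At the new roots, Eq. (9) gives $\epsilon_j>0$, $A_j<1$ and $B_{j+1}<1$. Hence $A_{j+1}>0$ and $B_j>0$ for $1\le j<m$. In particular $A_k,B_k\in[0,1]$ for $1<k<m$. The values at $k=1,m$ are bounded by Eqs. (2) and (4). A subsequence is therefore sharp, with $Z\ne\emptyset$.

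We take its limits as the numbers in the Proposition. Lemma 4, Lemma 5 and the mirror image of Lemma 5 give every assertion except $|Z|\le4$.

Suppose that $k-2,\dots,k+2$ all lie in $Z$. Since $\bar A_k+\bar B_k=1$, the mirror symmetry lets us assume $\bar B_k=1-\bar A_k>0$. Equation (9) then gives $\bar\epsilon_k=0$. By Eq. (10), along a further subsequence,
$$\sigma_k/\epsilon_k\to s\le\bar\epsilon_{k-1},\qquad\sigma_{k+1}/\epsilon_k\to s'\le\bar\epsilon_{k+1}.$$
All $\bar\epsilon_j$ are smaller than 1, so Eq. (11) implies $s+s'<1$. Since $g_j\ge\delta\gg\sqrt\eta$, Eq. (4) gives $\sigma_j/g_j\to1$. Dividing the first identity of Eq. (9) by $\epsilon_k$, we obtain
$$\bar B_k=s+\bar x_ks'.$$

If $s>0$, then $\bar\epsilon_{k-1}>0$ and Eq. (9) forces $\bar A_{k-1}=1$. So $\bar A_k=0$ and $\bar B_k=1$. If $s'>0$, then likewise $\bar B_{k+2}=1$. So $\bar B_{k+1}=0$ and $\bar B_k=\bar x_k$. In all cases $\bar B_k=\bar B_k(s+s')<\bar B_k$, which is impossible. ∎

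*Theorem 1 when $\gamma_2\le0$.* Use the weights of Eq. (1) and take the whole sequence as the window. Since all $w_k\ge1$, Eq. (5) shows that protocols approaching $P_n$ have $\Delta\to0$. They therefore form a sharp sequence. At the root,
$$g_2=g_{n-1}=\gamma_2+(w_2-1)[1+(-c)^{n-3}]=0 .$$
Lemma 4 gives $g_3=g_4=0$. As $\epsilon_j=1-c^2>0$, Eq. (9) yields $A_2=w_2$ and $A_3=1$. But $A_3=c(w_2-A_2)=0$, a contradiction. ∎

*The windows used for Theorem 2.* A protocol for $n+n'$ hypotheses yields one for the first $n$ and one for the last $n'$, because the remaining particles are then in known states. So $nP_n^{\rm LOCC}$ is subadditive and $P^{\rm LOCC}_\infty$ exists.

Suppose that it equals $\gamma=(1-c)/(1+c)=\sum_{d\in\mathbb Z}(-c)^{|d|}$. Let $w_k=\max(0,1-d_k/N)$, where $d_k$ is the distance from $k$ to the window. Whenever the support of $w$ fits in the sequence, the root has $g_k=\gamma+O(1/N)$ on the window, and
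$$\langle S|S\rangle-\gamma\sum_kw_k^2=-\frac12\sum_{k,l\in\mathbb Z}(-c)^{|k-l|}(w_k-w_l)^2=O(1/N).$$
Fix $N$ and take protocols with $n\to\infty$ and success probability tending to $\gamma$. The average of $\sum_kw_k^2\sigma_k$ over the admissible positions of the window tends to $\gamma\sum_kw_k^2$. By Eq. (5), for large $n$ some position has $\Delta=O(1/N)$. Letting $N\to\infty$ gives the sequence required by the Proposition. ∎

## Appendix C: Separable and one-qubit strategies

*Proof of Theorem 3(a).* Take all $w_k=1$, and represent $M_j$ by the matrix $\left(\begin{smallmatrix}\alpha_j&z_j\\z_j&\beta_j\end{smallmatrix}\right)$. We first adapt the protocol of Ref. [4] to a positive product operator $M$ satisfying
$$z_j>0,\qquad y_j+B_{j+1}\le1\quad(1\le j<n),\qquad B_1\le1.\tag{13}$$

Let $R_j(t)=z_j\left(\begin{smallmatrix}1/t&1\\1&t\end{smallmatrix}\right)$ and $t_j=1/(1-B_{j+1})$. We split the factors from left to right. Call particle $j$ *fresh* if $j=1$ or if the piece chosen for particle $j-1$ has $\alpha=0$. For a fresh particle use
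$$M_j=R_j(t_j)+{\rm diag}\big(\alpha_j(1-B_j),0\big)+{\rm diag}\big(0,\beta_j(1-y_jt_j)\big),$$
where the middle piece stops and announces $j$. For any other particle use $M_j=R_j(x_j)+{\rm diag}(0,\beta_j\epsilon_j)$. Announce $n$ if the piece for particle $n-1$ has $\alpha=0$.

All pieces are positive semidefinite by Eq. (13), and no announcement is wrong. An inconclusive term ends in $R_k(t_k)\otimes R_{k+1}(x_{k+1})\otimes\cdots\otimes R_{n-1}(x_{n-1})$ with $k$ fresh. Its amplitude on $|S\rangle$ is proportional to $1-t_k(1-B_{k+1})=0$. Thus $M$ splits into positive product terms with zero defect.

Now let $M[u,v]$ have $\alpha_j=\beta_j=1$ for all $j$, with $z_1=u$, $z_{n-1}=v$ and all other $z_j=c$. It is affine in each of $u$ and $v$. Comparing the coefficients of $1$, $u$, $v$ and $uv$ shows that
$$\mathbb 1=M[c,c]=\tfrac19M[4-7c,4-7c]+\tfrac49M[5c-2,1-c]+\tfrac49M[1-c,5c-2].$$

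For $1/2<c\le0.52$, the first two terms have $0<u\le0.6$ and $B_{n-1}=v\in[c^2,1-c]$. The map $B\mapsto c(1-B)$ sends this interval into $[c^2,0.4]$, which it contains. So $B_j\in[c^2,0.4]$ for $2\le j\le n-2$, and Eq. (13) holds for both terms. The third term is the mirror image of the second.

Together the three splittings form a separable measurement with $\Delta=0$. It is optimal by Eq. (5), which holds for every error-free measurement. ∎

*Proof of Theorem 3(b).* By Eq. (3), the efficiencies of an error-free measurement satisfy $H\ge0$, where $H_{kl}=c^{|k-l|}-\sigma_k\delta_{kl}$. Put $s_1=1$ and
$$1-s_{k+1}=c^2(1-s_k)+\frac{c^2s_k^2}{s_k-\sigma_k}.$$
By induction, eliminating the first $k-1$ indices of $H$ leaves the positive semidefinite Schur complement with entries $H_{ij}-(1-s_k)c^{i+j-2k}$, for $i,j\ge k$. Its first row is $(s_k-\sigma_k,\,cs_k,\,c^2s_k,\dots)$. Hence $\sigma_k\le s_k\le1$. For $k<n$, equality $s_k=\sigma_k$ forces $s_k=0$, and in that case we read the quotients by $s_k-\sigma_k$ or its square root as zero.

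The memory has basis $|a\rangle,|d\rangle$. Let $|m_k\rangle=\sqrt{s_k}|a\rangle+\sqrt{1-s_k}|d\rangle$, and start in $|m_1\rangle$. At step $k<n$, map the memory and the new particle into the space with orthonormal basis $|a\rangle,|d\rangle,|{\rm alarm}\rangle,|{\rm fail}\rangle$ by
$$\begin{aligned}
|d\rangle|\phi\rangle&\mapsto|f\rangle,\\
|m_k\rangle|\phi\rangle&\mapsto\sqrt{1-s_k}\,|f\rangle+\sqrt{s_k-\sigma_k}\,|f'\rangle+\sqrt{\sigma_k}\,|{\rm alarm}\rangle,\\
|m_k\rangle|0\rangle&\mapsto c\sqrt{1-s_k}\,|f\rangle+\frac{cs_k}{\sqrt{s_k-\sigma_k}}\,|f'\rangle+\sqrt{s_{k+1}}\,|a\rangle .
\end{aligned}$$
Here $|f\rangle,|f'\rangle$ is an orthonormal basis of the span of $|d\rangle$ and $|{\rm fail}\rangle$, chosen so that the last line equals $|m_{k+1}\rangle$. The recursion for $s_k$ makes this choice possible. The map preserves inner products, so it extends to a two-qubit unitary.

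The receiver then measures whether the output is "alarm", "fail", or in the memory space. It continues only in the last case.

Under hypothesis $k$, it reaches step $k$ with certainty, in the state $|m_k\rangle$. It then raises the alarm with probability $\sigma_k$. Otherwise it fails or is left in $|d\rangle$, from which no alarm can follow. At step $n$, the alarm operator $(\sigma_n/s_n)|a\rangle\langle a|$, taken as zero if $s_n=0$, completes the protocol. ∎
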